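\documentclass[a4paper,11pt,leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax estimation of linear functionals on arbitrary solid classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk of estimating a linear functional in the $d$-dimensional Gaussian sequence model, up to a factor $\log\log d$, for every functional and every solid orthosymmetric class. The class need not be convex, bounded or permutation invariant. In particular, it may consist of all vectors supported on a member of an arbitrary family of overlapping sets. The rate is the best lower bound given by the chi-square method when zero is tested against a single mixture of signals having the signs of the functional. Thus, unknown signs, large amplitudes and composite null hypotheses together cost at most a factor $\log\log d$. On convex classes the rate is given by the modulus of continuity of Donoho and Liu. For the sum of an $s$-sparse vector it is the rate $\sigma^2s^2\log(1+d/s^2)$ of Collier, Comminges and Tsybakov. For homogeneous families of supports it is found from one equation in one unknown. The upper bound rests on a maximum principle for a transport problem and on reverse hypercontractivity.
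\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
y_j=\theta_j+\sigma\xi_j,\qquad j=1,\dots,d,
\end{equation}
with independent standard normal $\xi_j$ and known $\sigma>0$. Given $a\in\R^d$, we wish to estimate
$$L(\theta)=\sum_{j=1}^d a_j\theta_j .$$
The vector $\theta$ is known to lie in a non-empty set $\Theta\subseteq\R^d$, and the quantity of interest is
$$R^*_L(\Theta)=\inf_{\hat T}\sup_{\theta\in\Theta}\E_\theta(\hat T-L(\theta))^2,$$
the infimum being over all estimators. Our only assumption is that $\Theta$ is solid and orthosymmetric, or \emph{solid} for short:
$$\theta\in\Theta\ \text{ and }\ |\theta'_j|\le|\theta_j|\ \text{ for all }j\quad\Longrightarrow\quad\theta'\in\Theta .$$
This holds for the set $B_0(s)$ of vectors with at most $s$ non-zero entries, for strong and weak $\ell_q$-balls and for Besov bodies. It holds for the vectors supported on a few groups, on a subtree, on a submatrix, or on a member of any given family of sets. It is preserved under unions and intersections. Throughout, $C$ denotes positive absolute constants, and $\asymp$ means equality up to such constants.

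\smallskip

For convex classes the problem was solved by Ibragimov and Hasminskii \cite{IH} and by Donoho and Liu \cite{DL}. Affine estimators are then nearly optimal, and the risk is of the order of the squared modulus of continuity of $L$ at $\sigma$. For a union of $k$ convex sets, Cai and Low \cite{CL} bound the risk from below by the squared modulus at $\sigma$ and from above by the squared modulus at $\sigma\sqrt{\log k}$, up to constants; see also \cite{JN}. On sparsity classes $\log k$ can be a power of $d$, and these bounds are far apart. For the sum of the entries on $B_0(s)$, $s\le d/2$, they are of order $\sigma^2s$ and $\sigma^2s^2\log(ed/s)$. Collier, Comminges and Tsybakov \cite{CCT} proved that the true rate is
\begin{equation}\label{cct}
\sigma^2s^2\log(1+d/s^2),
\end{equation}
and they also treated $\ell_q$-balls. Adaptation to $s$ is studied in \cite{CCTV}, and arbitrary $a$ on $B_0(s)$ in \cite{XH}. Polyanskiy and Wu \cite{PW} develop a duality theory for separable functionals under an additive constraint. The estimators in these four papers are built from sums of functions of single coordinates, and do not exploit structure in the support.

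Much more is known about detection on structured classes; see \cite{ABDL} for general families of supports and \cite{BI,KC} for submatrices. Recently Zheng and Wang \cite{ZW}, answering a question of \cite{APV}, showed that the chi-square method gives the detection radius of any set of alternatives up to a constant. These results concern the simple null hypothesis $\theta=0$. An estimator must also separate two mixtures that are both far from zero. Moreover, the signal may have large entries of both signs, so that $\sum_j|a_j\theta_j|$ is much larger than the error we aim at. A statistic that is merely correlated with the support is enough for detection, but it can then have an arbitrarily large bias.

\smallskip

The lower bound in \eqref{cct} is obtained in \cite{CCT} by testing zero against one mixture of non-negative vectors. We show that this argument is nearly sharp for every linear functional on every solid class. With the best choice of the mixture, it gives $R_L^*(\Theta)$ up to a factor $\log\log d$. This provides a counterpart of the Donoho--Liu theorem in which solidity replaces convexity. It also turns known detection boundaries for non-negative structured signals into rates of estimation for signals of arbitrary sign and size. We do not know whether the factor $\log\log d$ can be removed.

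\section{Minimax estimation on solid classes}

Let $\Theta_+=\{\theta\in\Theta:\ a_j\theta_j\ge0\text{ for all }j\}$. Call a finitely supported probability measure $\mu$ on $\Theta_+$ \emph{admissible} if
\begin{equation}\label{adm}
\iint\exp\big(\ip{\theta}{\theta'}/\sigma^2\big)\,\mu(d\theta)\mu(d\theta')\le e .
\end{equation}
The left hand side equals $1+\chi^2(\mathbb P_\mu,\PP_0)$, where $\mathbb P_\mu=\int\PP_\theta\,\mu(d\theta)$; cf.\ \cite{IS}. Set
$$\omega_\sigma(\Theta)=\sup\big\{t\ge0:\ \text{some admissible }\mu\text{ is supported on }\{L\ge t\}\big\}.$$
Jensen's inequality gives $\|\int\theta\,d\mu\|\le\sigma$ for admissible $\mu$, where $\|\cdot\|$ is the Euclidean norm. Hence $\omega_\sigma(\Theta)$ is finite. The first theorem is the classical chi-square bound.

\begin{theorem}\label{th:lower}
For every solid $\Theta\subseteq\R^d$, every $a\in\R^d$ and every $\sigma>0$,
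$$R_L^*(\Theta)\ge \omega_\sigma^2(\Theta)/20 .$$
\end{theorem}

Our main result is the converse.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that, for every $d\ge1$, every solid $\Theta\subseteq\R^d$, every $a\in\R^d$ and every $\sigma>0$,
$$R_L^*(\Theta)\le C\,\omega_\sigma^2(\Theta)\,\log\log(16d).$$
\end{theorem}

Theorem \ref{th:lower} is proved in Section \ref{sec:lower} and Theorem \ref{th:upper} in Section \ref{sec:upper}.

If $\Theta$ is convex, an admissible measure can be replaced by the point mass at its mean. Then $\omega_\sigma(\Theta)=\sup\{L(\theta):\theta\in\Theta,\ \|\theta\|\le\sigma\}$, which is the usual modulus of continuity at the origin. In this case, and in those of \cite{CCT}, the factor $\log\log(16d)$ is known to be unnecessary.

Some assumption on $\Theta$ is needed. For $\Theta=\{0\}\cup(\{2\sigma\}\times[-\sigma,\sigma])\subset\R^2$ and $L(\theta)=\theta_2$, we have $\omega_\sigma(\Theta)=0$ and $R_L^*(\Theta)\asymp\sigma^2$. Note also that the estimator behind Theorem \ref{th:upper} involves a transport potential and a minimax theorem. We make no claim about its computational cost.

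\section{Minimax estimation under structured sparsity}

Let $\cS$ be a non-empty family of subsets of $\{1,\dots,d\}$, each of cardinality $s\ge1$. In this section $L(\theta)=\sum_j\theta_j$, and the class is
$$B_0(\cS)=\{\theta\in\R^d:\ \operatorname{supp}\theta\subseteq S\text{ for some }S\in\cS\}.$$
Call $\cS$ \emph{homogeneous} if the permutations of $\{1,\dots,d\}$ that preserve $\cS$ act transitively on the pairs $(S,j)$ with $j\in S\in\cS$. Examples are the submatrices or subtensors of a given shape, the $k$-cliques, perfect matchings or Hamilton cycles of a complete graph, the affine subspaces of a given dimension over a finite field, and the unions of $k$ groups from a partition into equal groups. Let $S,S'$ be independent and uniform on $\cS$, and let $\lambda_\cS>0$ be the solution of
\begin{equation}\label{overlap}
\E\exp\big(\lambda_\cS^2\,|S\cap S'|\big)=e .
\end{equation}

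\begin{corollary}\label{cor:hom}
If $\cS$ is homogeneous, then $\omega_\sigma(B_0(\cS))=\sigma s\lambda_\cS$. Consequently,
$$\sigma^2s^2\lambda_\cS^2/20\le R_L^*(B_0(\cS))\le C\sigma^2s^2\lambda_\cS^2\,\log\log(16d).$$
\end{corollary}

The proof is in Section \ref{sec:upper}. For the family of all $s$-subsets, $\lambda_\cS^2\asymp\log(1+d/s^2)$, in agreement with \eqref{cct}. For the $s_1\times s_2$ submatrices of a $d_1\times d_2$ matrix, the solution of \eqref{overlap} is known from the detection problem; see \cite[Theorem 1]{KC} and \cite[Corollary 2 and the discussion after it]{ZW}. It satisfies $\lambda_\cS^2\asymp\min\{\psi_{12}+\psi_{21},\phi_{12},\phi_{21}\}$, where
$$\psi_{ij}=\frac1{s_i}\log\Big(1+\frac{d_j}{s_j^2}\log\Big(e\binom{d_i}{s_i}\Big)\Big),\qquad
\phi_{ij}=\frac{d_i}{s_i^2}\log\Big(1+\frac{d_j}{s_j^2}\Big).$$
Thus the sum of a hidden submatrix with arbitrary real entries has minimax risk
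$$\sigma^2s_1^2s_2^2\min\{\psi_{12}+\psi_{21},\phi_{12},\phi_{21}\}$$
for all shapes, up to a factor of order $\log\log(16d_1d_2)$.

\section{Consequences for testing}

Define the risk of a test as the sum of its maximal error probabilities of the two types. The next corollary compares two problems. The first has a composite null hypothesis and unknown signs. The second has a simple null hypothesis and known signs. Their separation rates nearly coincide.

\begin{corollary}\label{cor:test}
Let $\Theta$ be solid, $\varepsilon\in(0,1)$ and $t>0$.

(i) If $t\ge C\omega_\sigma(\Theta)\sqrt{\varepsilon^{-1}\log\log(16d)}$, then for every $t_0\in\R$ there is a test of $\{\theta\in\Theta:L(\theta)\le t_0\}$ against $\{\theta\in\Theta:L(\theta)\ge t_0+t\}$ with risk at most $\varepsilon$.

(ii) If $t\le\varepsilon\,\omega_\sigma(\Theta)/2$, then every test of $\theta=0$ against $\{\theta\in\Theta_+:L(\theta)\ge t\}$ has risk at least $1-\varepsilon$.
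\end{corollary}

For (i), compare the estimator of Theorem \ref{th:upper} with $t_0+t/2$ and use Chebyshev's inequality. Part (ii) is proved in the next section.

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{Proof of Theorem \ref{th:lower}}

Let $\mu$ be admissible and supported on $\{L\ge t\}$. Given an estimator $\hat T$, put $A=\{\hat T\ge t/2\}$. By the Cauchy--Schwarz inequality, $\mathbb P_\mu(A)\le\sqrt{e\,\PP_0(A)}$. Hence $\PP_0(A)\ge1/5$ or $\mathbb P_\mu(A^c)\ge1/5$. Since $0\in\Theta$, the maximal risk of $\hat T$ is at least $t^2/20$ in both cases.

\subsection{Proof of Corollary \ref{cor:test}(ii)}

Take an admissible measure on $\{L\ge\omega_\sigma(\Theta)/2\}$, and let $\mu$ be its image under $\theta\mapsto\varepsilon\theta$. Then $\mu$ is supported on the alternative. By Jensen's inequality, $\chi^2(\mathbb P_\mu,\PP_0)\le e^{\varepsilon^2}-1\le2\varepsilon^2$. The total variation distance is at most half the square root of this number, and so is at most $\varepsilon$.

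\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{General tools}

In this subsection, and in Propositions \ref{pr:est}--\ref{pr:env} below, $\sigma=1$ and all $a_j$ are positive. We put $\Lambda=\log(3d)$. Products, quotients, minima, absolute values and inequalities of vectors are coordinatewise. The letters $W,W',Z$ denote standard normal vectors in $\R^d$. For a multi-index $\alpha$, the symbols $x^\alpha$, $|\alpha|$ and $\alpha!$ have their usual meaning. There are at most $d^k$ multi-indices with $|\alpha|=k$.

The \emph{energy} of a bounded random vector $v$, or of its law, is
$$\cE(v)=\E e^{\ip{v}{v'}}=\sum_\alpha\frac{(\E v^\alpha)^2}{\alpha!},$$
where $v'$ is an independent copy of $v$. For independent $u,v$, for $t\ge1$ and for an event $A$ of positive probability,
\begin{equation}\label{energy}
\E e^{\ip uv}\le\sqrt{\cE(u)\cE(v)},\qquad \cE(v)\ge\cE(v/t)^{t^2},\qquad \cE(v)\ge\PP(A)^2\,\cE(v\mid A).
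\end{equation}
These follow from the Cauchy--Schwarz inequality, Jensen's inequality and the positivity of the kernel, respectively.

Let $\cG(D)$ be the set of Lipschitz functions $G:\R^d\to\R$ such that, almost everywhere,
$$0\le\nabla G\le a,\qquad\|a-\nabla G\|\le D .$$
Put $\Delta_G(x)=\E[G(W+x)-G(W)]$. Thus $G$ is a monotone approximation of $L$, and $\Delta_G(x)$ measures its response to a signal $x$. We look for $G$ with small $D$ and small response to signals in $\Theta_+$. On $B_0(s)$, the function to have in mind is $\sum_j\min(y_j,\lambda)$ with a suitable threshold $\lambda$.

We use two classical Gaussian inequalities. Let $T_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}\,W)$. Borell's reverse hypercontractivity \cite{Bo} gives, for positive $f$ and $q>0$,
\begin{equation}\label{borell}
\big(\E[T_\rho f(W)^{-q}]\big)^{-1/q}\ge\big(\E\sqrt{f(W)}\big)^2\qquad\text{if }\rho=(2+2q)^{-1/2}.
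\end{equation}
The dual form \cite{BG} of Talagrand's transport inequality \cite{Ta} states that, for Lipschitz $f$ and in any dimension,
\begin{equation}\label{infconv}
\E\exp\Big(\inf_x\big\{f(W+x)+\|x\|^2/2\big\}\Big)\le\exp\big(\E f(W)\big).
\end{equation}

The following two lemmas are proved in the Appendix. In both, $z$ is a random vector in $\R_+^d$ defined on a finite probability space whose points have positive mass.

\begin{lemma}\label{lem:eq}
Let $\delta>0$. There are non-random vectors $n_\alpha\in\R_+^d$ with $\|n_\alpha\|\le1$ and, on the same space as $z$, a vector $v$ with $0\le v\le z$ and numbers $\beta_\alpha\ge0$, such that the following holds. Put
$$g=\sum_\alpha\beta_\alpha n_\alpha,\qquad V=\sum_\alpha\beta_\alpha\sqrt{1+|\alpha|},\qquad m=\E L(v)/\delta,\qquad F(x)=\E e^{\ip vx}.$$
Then $\|g\|\le V$, and

(a) $\cE(v)\le1+2m$ and $\E V\le\delta\sqrt{m(1+3m)}$;

(b) $g_j\ge a_j$ whenever $v_j<z_j$;

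(c) $\ip gx\le\delta F(x)+L(v)$ for all $x\in\R^d$.
\end{lemma}

\begin{lemma}\label{lem:ot}
Let $D>0$. There are $G\in\cG(D)$ and, on an extension of the probability space, random vectors $W,Z,h$ such that $W$ and $Z$ are standard normal, $W$ is independent of $z$, $0\le h\le z$, and
$$\E\Delta_G(z)\le D+\E L(h)-D\,\E\|W+h-Z\| .$$
\end{lemma}

Lemma \ref{lem:ot} says that the only obstacle to a good $G$ is a \emph{non-negative} perturbation $h$ that leaves the noise nearly Gaussian. This perturbation may depend on the noise. Controlling that dependence is what costs the factor $\log\log d$.

\subsection{Proof of Theorem \ref{th:upper}}

The proof uses three propositions. The first turns a monotone function into an estimator that is valid for signals of arbitrary signs.

\begin{proposition}\label{pr:est}
For every $G\in\cG(D)$ there is a randomized estimator $\hat L$ such that
$$\E_\theta|\hat L-L(\theta)|\le4\Delta_G(|\theta|)+10D\qquad\text{for all }\theta\in\R^d.$$
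\end{proposition}

For a finitely valued $z\ge0$, let $\cX(z)$ be the union of the boxes $[0,z]$ over all values of $z$. Say that $z$ has \emph{level} $\delta$ if every probability measure on $\{x\in\cX(z):L(x)\ge\delta\}$ has energy at least $e$. The second proposition constructs $G$ when $L(z)$ exceeds the level by a moderate factor.

\begin{proposition}\label{pr:bdd}
Let $z$ be a finitely valued random vector in $\R_+^d$ of level $\delta>0$. Assume that $L(z)\le K\delta$, where $K\ge2$. Then there are $G\in\cG(C\delta)$ and an event $\Omega_0$ determined by $z$ such that $\PP(\Omega_0)\ge0.98$ and
$$\E[\Delta_G(z)\mid\Omega_0]\le C\delta\sqrt{\log(K\Lambda)} .$$
\end{proposition}

The third reduces signals of arbitrary size to this case, with $K$ a power of $\Lambda$.

\begin{proposition}\label{pr:env}
Let $\Theta$ be solid, $\delta>\omega_1(\Theta)$ and $\min_ja_j\ge\delta/\sqrt d$. Let $\theta$ be a finitely valued random element of $\Theta$. There are an event $\Omega_1$ determined by $\theta$, with $\PP(\Omega_1)\ge0.94$, and a vector $z=z(\theta)\ge0$ defined on $\Omega_1$, such that

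(i) $L(z)\le C\Lambda^6\delta$, and $z$ has level $2000\,\delta$;

(ii) for every $G\in\cG(D)$ there is $G^\sharp\in\cG(D+C\delta)$ with $\Delta_{G^\sharp}(|\theta|)\le\Delta_G(z)+C\delta$ on $\Omega_1$.
\end{proposition}

We now deduce the theorem. By changing signs of the observations we may assume $a\ge0$. If $\omega_\sigma(\Theta)=0$, then $L$ vanishes on $\Theta$, because point masses on $\Theta_+$ near the origin are admissible. So assume $\omega_\sigma(\Theta)>0$, and put $\tau_\sigma=C_0\,\omega_\sigma(\Theta)\sqrt{\log\log(16d)}$ with a large absolute constant $C_0$.

\smallskip
{\it Step 1: a fixed prior.} We claim that for every finitely supported prior on $\Theta$ there is a randomized estimator whose error exceeds $\tau_\sigma$ with average probability at most $1/8$.

By rescaling, let $\sigma=1$. Put $\delta=2\omega_1(\Theta)$ and $J=\{j:a_j<\delta/\sqrt d\}$. The statistic $\sum_{j\in J}a_jy_j$ estimates $L(\theta\one_J)$ with mean absolute error at most $\delta$. To estimate $L(\theta\one_{J^c})$, replace the $y_j$ with $j\in J$ by fresh noise. The mean of the new data lies in the solid class $\{\theta\in\Theta:\theta\one_J=0\}$. On this class the coefficients $a_j$, $j\in J$, play no role, and we may raise them to $\delta/\sqrt d$. So it suffices to treat the case where the assumptions of Proposition \ref{pr:env} hold.

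Apply Proposition \ref{pr:bdd} to the vector $z$ of Proposition \ref{pr:env}, conditionally on $\Omega_1$, with level $2000\,\delta$ and $K=C\Lambda^6$. This gives a function $G$. Then apply Proposition \ref{pr:est} to $G^\sharp$. The event $\Omega_0\cap\Omega_1$ has probability at least $0.92$. Conditionally on it, the mean absolute error is at most $C\delta\sqrt{\log\log(16d)}$. The claim follows from Markov's inequality.

\smallskip
{\it Step 2: a single estimator.} Round the estimators of Step 1 to the grid $\tau_\sigma\mathbb Z$. Consider the set of sequences $(\varphi_k)_{k\in\mathbb Z}$ in $L^\infty(\R^d)$ with $\varphi_k\ge0$ and $\sum_k\varphi_k\le1$, where $\varphi_k(y)$ is the probability of returning $k\tau_\sigma$. This set is convex, and it is compact in the product of the weak$^*$ topologies. For each $\theta$, the finite sum
$$\sum_{k:\,|k\tau_\sigma-L(\theta)|\le2\tau_\sigma}\E_\theta\varphi_k$$
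is affine and continuous in $(\varphi_k)$. By Step 1 and Fan's minimax theorem \cite{Fan}, there is one randomized estimator $\tilde L_\sigma$ with
\begin{equation}\label{prob}
\sup_{\theta\in\Theta}\PP_\theta\big(|\tilde L_\sigma-L(\theta)|>2\tau_\sigma\big)\le1/8 .
\end{equation}

{\it Step 3: the squared risk.} If $\mu$ is admissible at noise level $\sigma\sqrt n$, its image under $\theta\mapsto\theta/\sqrt n$ is admissible at noise level $\sigma$. Hence $\tau_{\sigma\sqrt n}\le\sqrt n\,\tau_\sigma$.

For odd $n$, draw independent standard normal vectors $\zeta_1,\dots,\zeta_n$ with average $\bar\zeta$. The vectors $y+\sigma\sqrt n(\zeta_i-\bar\zeta)$ are independent with law $\mathcal N(\theta,n\sigma^2I)$. Apply $\tilde L_{\sigma\sqrt n}$ to each of them. Let $I_n$ be the closed interval of radius $2\sqrt n\,\tau_\sigma$ centered at the median of the results. By \eqref{prob} and Chernoff's bound, $\PP_\theta(L(\theta)\notin I_n)\le(2/3)^n$.

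As in Lepski's method \cite{Le}, let $\hat n$ be the smallest odd $n$ with $\bigcap_{k\ge n,\ k\text{ odd}}I_k\neq\emptyset$, and let $\hat L$ be the midpoint of this intersection. Let $N$ be the smallest odd $n$ such that $L(\theta)\in I_k$ for all odd $k\ge n$. Then $\E_\theta N\le C$ and $\hat n\le N$. Both $\hat L$ and $L(\theta)$ belong to $I_N$, so
$$\E_\theta(\hat L-L(\theta))^2\le16\tau_\sigma^2\,\E_\theta N\le C\tau_\sigma^2 .$$
Averaging $\hat L$ over the auxiliary randomness does not increase the risk. This proves the theorem.

\subsection{Proof of Proposition \ref{pr:est}}

Adding an independent Brownian bridge to $ty$, we obtain a process $Y_t=t\theta+B_t$, $0\le t\le1$, where $B$ is a standard Brownian motion in $\R^d$. Let $B^1,B^2$ be further independent Brownian motions. Put $G_t(x)=\E G(x+\sqrt{1-t}\,W)$. Starting from $X_0=X'_0=0$, solve
\begin{align*}
dX_t&=\tfrac12q_t\,dY_t+\sqrt{1-q_t^2/4}\;dB^1_t,& p_t&=\nabla G_t(X_t)/a,\\
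dX'_t&=-\tfrac12p_t\,dY_t+\sqrt{1-p_t^2/4}\;dB^2_t,& q_t&=\nabla G_t(X'_t)/a .
\end{align*}
Since $G_t\in\cG(D)$, we have $p_t,q_t\in[0,1]^d$, $\|a(1-p_t)\|\le D$ and $\|a(1-q_t)\|\le D$. The coefficients are bounded, and they are Lipschitz in space on each interval $[0,1-\varepsilon]$. So there is a unique strong solution, which extends continuously to $t=1$. It is a function of $(Y,B^1,B^2)$ not involving $\theta$. Define
$$\hat L=\int_0^1\ip{a(1-p_tq_t)}{dY_t}.$$
Then
$$\hat L-L(\theta)=-A+\int_0^1\ip{a(1-p_tq_t)}{dB_t},\qquad A=\int_0^1\ip{ap_tq_t}{\theta}\,dt .$$
As $0\le1-p_tq_t\le(1-p_t)+(1-q_t)$, the stochastic integral has mean absolute value at most $2D$.

To bound $A$, write $X_t=W_t+\frac12\theta\int_0^tq_r\,dr$. By L\'evy's theorem, $(W_t)$ is a standard Brownian motion. The function $G_t$ solves the backward heat equation, so It\^o's formula gives
$$G(X_1)-\E G(W)=\int_0^1\ip{ap_t}{dX_t}=\frac A2+L(W_1)-\int_0^1\ip{a(1-p_t)}{dW_t}.$$
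Now $X_1\le W_1+|\theta|$ and $G$ is monotone. Therefore
$$\frac A2\le\big[G(W_1+|\theta|)-G(W_1)\big]+\big[G(W_1)-L(W_1)-\E G(W)\big]+\int_0^1\ip{a(1-p_t)}{dW_t}.$$
The first term is non-negative with mean $\Delta_G(|\theta|)$. The other two are centered with variance at most $D^2$, by the Gaussian Poincar\'e inequality and the It\^o isometry. Hence $\E_\theta A_+\le2\Delta_G(|\theta|)+4D$. The same computation for $X'$ has $-A$ in place of $A$, and gives the same bound for $\E_\theta(-A)_+$. The proposition follows.

\subsection{Proof of Proposition \ref{pr:bdd}}

Put $K_1=K\Lambda$, $q=\log_2K_1$, $M=\sqrt{2+2q}$ and $\rho=1/M\le1/2$. Apply Lemma \ref{lem:eq} to $z/K_1$, on the space of values of $z$, with $\delta/\Lambda$ in place of $\delta$. Here $m\le1$, so $\cE(v)\le3$ and $\E V\le2\delta/\Lambda$. The event $\Omega_0=\{V\le100\delta/\Lambda\}$ has probability at least $0.98$. For the rest of the proof we condition on $\Omega_0$. By \eqref{energy}, we now have $\cE(v)\le4$.

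Apply Lemma \ref{lem:ot} with $D=612\,\delta$, and put $b=W+h-Z$. It is enough to show that
\begin{equation}\label{goal}
\E L(h)\le CM\delta+612\,\delta\,\E\|b\| .
\end{equation}
We split $h$ into $h^\circ=\min(h,K_1v)$ and $h-h^\circ$. Note that $v$ and $g$ are functions of $z$, and so are independent of $W$.

\smallskip
{\it Step 1: the excess $h-h^\circ$.} If $h_j>h_j^\circ$, then $v_j<z_j/K_1$, and thus $g_j\ge a_j$. Hence
$$L(h-h^\circ)\le\ip gh=\ip gZ-\ip gW+\ip gb .$$
The middle term has mean zero. The first is at most $VZ^*$, where $Z^*=\sup_\alpha\ip{n_\alpha}{Z}_+/\sqrt{1+|\alpha|}$. For $t^2\ge2\Lambda$,
$$\PP(Z^*>t)\le\sum_{k\ge0}d^ke^{-(1+k)t^2/2}\le2e^{-t^2/2},$$
so $\E Z^*\le C\sqrt\Lambda$. Since $\|g\|\le V\le100\delta/\Lambda$, we obtain
\begin{equation}\label{excess}
\E L(h-h^\circ)\le C\delta+100\,\delta\,\E\|b\| .
\end{equation}

For $h^\circ$ we will prove that
\begin{equation}\label{tail}
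\PP\big(L(h^\circ)\ge512M\delta t,\ \|b\|\le Mt\big)\le43e^{-2t^2},\qquad t\ge1 .
\end{equation}
Integration in $t$ then gives
$$\E\Big(\frac{L(h^\circ)}{512M\delta}-\frac{\|b\|}M\Big)_+\le1+43\int_1^\infty e^{-2t^2}dt\le3,$$
which together with \eqref{excess} yields \eqref{goal}. So fix $t\ge1$.

\smallskip
{\it Step 2: a finite sequence of mixtures.} Let $\cX_0=\{x\in\cX(z):L(x)\ge2t\delta\}$. Given a non-empty compact set $\cX_n$, let $\mu_n$ be a probability measure of minimal energy $\cE_n$ on $\cX_n$. It exists by weak compactness. Suppressing the index $n$, put
$$c_\alpha=\int u^\alpha\mu_n(du),\qquad f_\alpha(y)=\int u^\alpha e^{\ip uy/2-\|u\|^2/8}\mu_n(du),\qquad s_\alpha^2=\E f_\alpha(W)^2 .$$
Perturbing $\mu_n$ in the direction of a point mass shows that
\begin{equation}\label{frost}
\sum_\alpha\frac{c_\alpha x^\alpha}{\alpha!}=\int e^{\ip ux}\mu_n(du)\ge\cE_n\qquad\text{for all }x\in\cX_n .
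\end{equation}
The functions $f_\alpha$ are non-negative, $\E f_\alpha(W)=c_\alpha$, and $s_\alpha^2=\iint u^\alpha (u')^\alpha e^{\ip u{u'}/4}\mu_n(du)\mu_n(du')$. Hence
\begin{equation}\label{salpha}
\sum_\alpha(3/4)^{|\alpha|}s_\alpha^2/\alpha!=\cE_n .
\end{equation}
Call $\alpha\ne0$ \emph{heavy} if $s_\alpha>8^{|\alpha|}c_\alpha$, and \emph{light} otherwise. By \eqref{salpha}, $\sum_{\alpha\text{ heavy}}c_\alpha^2/\alpha!\le\cE_n/48$. Define the compact set
$$\cX_{n+1}=\Big\{x\in\cX_n:\ \sum_{\alpha\text{ heavy}}c_\alpha x^\alpha/\alpha!\ge\cE_n/4\Big\}.$$
If it is non-empty, integrate its defining inequality against $\mu_{n+1}$. The Cauchy--Schwarz inequality gives $\cE_n/4\le(\cE_n\cE_{n+1}/48)^{1/2}$, that is, $\cE_{n+1}\ge3\cE_n$. Also $\cE_0\ge e^{4t^2}$, by \eqref{energy} and because $z$ has level $\delta$. Thus
\begin{equation}\label{growth}
\cE_n\ge3^ne^{4t^2}.
\end{equation}
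Energies of measures on $\cX_0$ are bounded, so $\cX_n$ is empty for some $n$.

\smallskip
{\it Step 3: few Taylor coefficients are small.} Fix $n$ with $\cX_n\neq\emptyset$. For light $\alpha$ with $c_\alpha>0$, H\"older's inequality gives
$$\big(\E\sqrt{f_\alpha(W)}\big)^2\ge c_\alpha^3/s_\alpha^2\ge64^{-|\alpha|}c_\alpha .$$
Call a light $\alpha$ \emph{bad} if $T_\rho f_\alpha(W)<128^{-|\alpha|}c_\alpha$. By \eqref{borell} and Markov's inequality, this happens with probability at most $2^{-q|\alpha|}=K_1^{-|\alpha|}$. Put
$$R_n=\sum_{\alpha\text{ bad}}c_\alpha(K_1v)^\alpha/\alpha! .$$
Since $v$ is independent of $W$, we have $\E R_n\le\sum_\alpha c_\alpha\E v^\alpha/\alpha!\le2\sqrt{\cE_n}$. Therefore
\begin{equation}\label{bad}
\PP(R_n>\cE_n/4)\le8/\sqrt{\cE_n}.
\end{equation}

{\it Step 4: proof of \eqref{tail}.} Let $x=\rho h^\circ/256$. On the event in \eqref{tail} we have $x\in\cX_0$, and so $x\in\cX_n\setminus\cX_{n+1}$ for some $n$. Suppose in addition that $R_n\le\cE_n/4$. We have
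$$T_\rho f_\alpha(y)=\int u^\alpha e^{\rho\ip uy/2-\rho^2\|u\|^2/8}\mu_n(du).$$
Since $Z+b=W+h\ge W+h^\circ$, it follows that
$$T_\rho f_0(Z+b)\ge T_\rho f_0(W+h^\circ)=\sum_\alpha\frac{128^{|\alpha|}x^\alpha}{\alpha!}\,T_\rho f_\alpha(W).$$
All terms are non-negative, however $x$ depends on $W$. Keep only the light $\alpha$ that are not bad. Using \eqref{frost}, the bounds $x\le K_1v$ and $\cE_n\ge4$, and the fact that $x\notin\cX_{n+1}$, we get
$$T_\rho f_0(Z+b)\ge\cE_n-1-\cE_n/4-R_n\ge\cE_n/4 .$$
On the other hand, a Gaussian change of measure and the Cauchy--Schwarz inequality give
$$\big(T_\rho f_0(Z+b)\big)^2\le\exp\Big(\frac{\rho^2\|b\|^2}{1-\rho^2}\Big)T_\rho(f_0^2)(Z)\le e^{2t^2}\,T_\rho(f_0^2)(Z).$$
So $T_\rho(f_0^2)(Z)\ge e^{-2t^2}\cE_n^2/16$. For fixed $n$, this has probability at most $16e^{2t^2}/\cE_n$, because $\E T_\rho(f_0^2)(Z)=s_0^2\le\cE_n$. By \eqref{bad} and \eqref{growth}, the probability in \eqref{tail} is at most
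$$\sum_{n\ge0}\big(8\cdot3^{-n/2}+16\cdot3^{-n}\big)e^{-2t^2}\le43e^{-2t^2}.$$

\subsection{Proof of Proposition \ref{pr:env}}

Apply Lemma \ref{lem:eq} to $|\theta|$, on the space of values of $\theta$. By solidity, $v$ takes its values in $\Theta_+$. Since $\delta>\omega_1(\Theta)$, \eqref{energy} gives $\PP(L(v)\ge t\delta)^2e^{t^2}\le\cE(v)$ for $t\ge1$. Hence
$$m\le1+\sqrt{\cE(v)}\int_1^\infty e^{-t^2/2}dt\le1+0.4\sqrt{1+2m},$$
which forces $m\le2$. So $\cE(v)\le5$ and $\E V\le4\delta$. The event
$$\Omega_1=\{L(v)\le100\delta,\ V\le100\delta\}$$
has probability at least $0.94$. From now on we consider only values of $\theta$ in $\Omega_1$.

The coordinates with $v_j<|\theta_j|$ lie in $\{j:g_j\ge a_j\}$. We will enclose this set in one that has a short description, and then make $G$ insensitive to the coordinates in the larger set.

\smallskip
{\it Step 1: a fractional cover.} A \emph{piece} is a pair $p=(\alpha,i)$, with $i\ge-8$ an integer, such that the set
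$$A_p=\{j:\ 2^i\le\delta n_{\alpha,j}/a_j<2^{i+1}\}$$
is non-empty. The pieces do not depend on $\theta$. Since $\delta n_{\alpha,j}/a_j\le\sqrt d$, there are at most $9\Lambda$ pieces for each $\alpha$. Put
$$r_p=\|a\one_{A_p}\|\le2^{-i}\delta,\qquad \ell_p=4(1+|\alpha|)\Lambda,\qquad w_p=2^i\beta_\alpha/\delta .$$
Of these, only $w_p$ depends on $\theta$. As $w_pr_p\le\beta_\alpha$, we have
\begin{equation}\label{kraft}
\sum_pe^{-\ell_p}\le9\Lambda\sum_{k\ge0}d^k(3d)^{-4(k+1)}\le\frac12,\qquad\sum_pw_pr_p\sqrt{\ell_p}\le18\Lambda^{3/2}V\le C\Lambda^2\delta .
\end{equation}
Let $\kappa_j=\sum_{p:\,j\in A_p}w_p$. Then
$$\kappa_j\le g_j/a_j\le2\kappa_j+2^{-8}V/\delta\le2\kappa_j+1/2 .$$

{\it Step 2: rounding.} For a finite multiset $P$ of pieces, let $S_P$ be the set of those $j$ that belong to $A_p$ for at least $6\Lambda$ elements $p$ of $P$. Elements are always counted with multiplicity. We claim that for each $\theta$ there is $P=P(\theta)$ with
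\begin{equation}\label{cover}
\{j:g_j\ge a_j\}\subseteq S_P\subseteq\{j:16g_j\ge a_j\},\qquad\sum_{p\in P}r_p\sqrt{\ell_p}\le C\Lambda^3\delta .
\end{equation}
We use random sampling, as in Maurey's empirical method. Give the pieces independent Poisson multiplicities with means $48\Lambda w_p$. The number of chosen pieces that cover $j$ is Poisson with mean $48\Lambda\kappa_j$. If $g_j\ge a_j$, this mean is at least $12\Lambda$. If $16g_j<a_j$, it is at most $3\Lambda$. By Chernoff's bounds, each $j$ violates the inclusions in \eqref{cover} with probability at most $e^{-\Lambda}=1/(3d)$. By \eqref{kraft} and Markov's inequality, the last bound in \eqref{cover} holds with probability at least $1/2$. That bound makes $P$ finite, since $r_p\ge\delta/\sqrt d$. The claim follows.

Let $\lambda_p$ be the smallest integer power of $2$ that is at least $\Lambda^3\sqrt{\ell_p}/r_p$. By \eqref{cover},
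\begin{equation}\label{costs}
\sum_{p\in P(\theta)}\ell_p/\lambda_p\le C\delta,\qquad\sum_{p\in P(\theta)}\lambda_pr_p^2\le C\Lambda^6\delta .
\end{equation}

{\it Step 3: the vector $z$ and part (i).} For a non-empty finite multiset $P$, let $\lambda_P=\max_{p\in P}\lambda_p$. Let $P^-$ be obtained from $P$ by deleting all $p$ with $\lambda_p=\lambda_P$, and put $B_P=S_P\setminus S_{P^-}$. Define recursively
$$z_\emptyset=0,\qquad z_P=z_{P^-}+\lambda_P\,a\one_{B_P}.$$
The vector $z_P$ is supported on $S_P$. The set $B_P$ is covered by the deleted pieces, so $L(z_P)\le\sum_{p\in P}\lambda_pr_p^2$. We take
$$z(\theta)=v+z_{P(\theta)} .$$
Then $L(z)\le C\Lambda^6\delta$ by \eqref{costs}. If $0\le x\le z(\theta)$, then $x\le v$ outside $S_{P(\theta)}$. By \eqref{cover} and Lemma \ref{lem:eq}(c),
$$L(x)\le L(v)+16\ip gx\le1700\,\delta+16\,\delta F(x).$$
The right hand side does not depend on $\theta$. If a probability measure $\mu$ on $\cX(z)$ has energy at most $e$, then $\int F\,d\mu\le\sqrt{5e}<4$ by \eqref{energy}. Thus $\int L\,d\mu<2000\,\delta$, which proves (i).

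\smallskip
{\it Step 4: part (ii).} Given $G\in\cG(D)$, define
$$G_P(y)=\E\,G\big(y\one_{S_P^c}+W'\one_{S_P}+z_P\big),\qquad G^\sharp=\min_\theta G_{P(\theta)} .$$
We have $G_\emptyset=G$ and $0\le\nabla G_P\le a$. By \eqref{cover}, $\|a\one_{S_{P(\theta)}}\|\le16\|g\|\le1600\,\delta$. So each $G_{P(\theta)}$ belongs to $\cG(D+1600\,\delta)$, and so does their finite minimum $G^\sharp$. The function $G_{P(\theta)}$ does not depend on the coordinates in $S_{P(\theta)}$, and $|\theta|=v$ outside this set. Hence
\begin{equation}\label{up}
\E G^\sharp(W+|\theta|)\le\E G_{P(\theta)}(W+v)\le\E G(W+z(\theta)).
\end{equation}

It remains to show that $\E G^\sharp(W)\ge\E G(W)-C\delta$. Fix a non-empty $P$, and write $\Gamma=G_{P^-}$, $B=B_P$, $\lambda=\lambda_P$. For $x$ supported on $B$, the bounds $0\le\nabla\Gamma\le a$ give
$$\Gamma(y)-\Gamma(y+x+\lambda a\one_B)\le\sum_{j\in B}a_j(-x_j-\lambda a_j)_+\le\frac{\|x\|^2}{4\lambda}.$$
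Apply \eqref{infconv} to $\lambda\Gamma(\cdot+\lambda a\one_B)$ as a function of the coordinates in $B$. Its Gaussian mean in these coordinates is $\lambda G_P$. We obtain
$$\E\exp\big(\lambda_P[G_{P^-}(W)-G_P(W)]\big)\le1 .$$
Let $\ell(P)=\sum_{p\in P}\ell_p\ge1$. By \eqref{kraft}, $\sum_{P\ne\emptyset}e^{-\ell(P)}\le\sum_{k\ge1}2^{-k}=1$. So the variable
$$\Xi=\sum_{P\ne\emptyset}\exp\big(\lambda_P[G_{P^-}(W)-G_P(W)]-\ell(P)\big)$$
has mean at most $1$. Simultaneously for all non-empty $P$,
$$G_{P^-}(W)-G_P(W)\le\frac{\ell(P)+\log\Xi}{\lambda_P}\le(1+\Xi)\frac{\ell(P)}{\lambda_P}.$$
Sum this along the chain $P,P^-,(P^-)^-,\dots$. The denominators are distinct powers of $2$. A piece $p$ contributes only to terms whose denominator is at least $\lambda_p$. Therefore
$$G(W)-G_P(W)\le2(1+\Xi)\sum_{p\in P}\ell_p/\lambda_p .$$
By \eqref{costs}, $G(W)-G^\sharp(W)\le C\delta(1+\Xi)$. Taking expectations and using \eqref{up} proves (ii).

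\subsection{Proof of Corollary \ref{cor:hom}}

The law of $\sigma\lambda_\cS\one_S$, with $S$ uniform on $\cS$, is admissible. Hence $\omega_\sigma(B_0(\cS))\ge\sigma s\lambda_\cS$.

Conversely, let $\theta$ have an admissible law on $\{L\ge t\}$, and choose $S\in\cS$ containing its support. Apply to the pair $(\theta,S)$ an independent uniform element of the group of permutations preserving $\cS$. The energy is a convex and permutation invariant function of the law, so \eqref{adm} still holds. By homogeneity, $S$ is now uniform and $\E[\theta\mid S]=c\one_S$ for a constant $c$ with $cs\ge t$. Jensen's inequality gives $\E\exp(c^2|S\cap S'|/\sigma^2)\le e$. Thus $c\le\sigma\lambda_\cS$ and $t\le\sigma s\lambda_\cS$. The risk bounds follow from Theorems \ref{th:lower} and \ref{th:upper}.

\section{Appendix: Auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:eq}]
Let $v$ maximize $2\E L(v)/\delta-\cE(v)$ over the compact set of random vectors with $0\le v\le z$. Comparison with $v=0$ gives $\cE(v)\le1+2m$.

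Put $g=\delta\nabla F(v)$. At a point of mass $\pi$ of the probability space, the derivative of the objective with respect to $v_j$ is $2\pi(a_j-g_j)/\delta$. So $g_j\ge a_j$ if $v_j<z_j$, which is (b). Likewise $g_j\le a_j$ if $v_j>0$, and therefore $\ip gv\le L(v)$. Since $F$ is convex and positive, $\delta F(x)\ge\ip g{x-v}$. This gives (c).

Let $c_\alpha=\E v^\alpha$ and $m_\alpha=\E[v^\alpha v]\in\R_+^d$. Then $\nabla F(x)=\sum_\alpha x^\alpha m_\alpha/\alpha!$. So $g=\sum_\alpha\beta_\alpha n_\alpha$ with
$$n_\alpha=m_\alpha/\|m_\alpha\|,\qquad\beta_\alpha=\delta v^\alpha\|m_\alpha\|/\alpha!,$$
where $0/0=0$. In particular $\|g\|\le V$. Finally,
$$\sum_\alpha\frac{\|m_\alpha\|^2}{\alpha!}=\sum_\alpha\frac{|\alpha|c_\alpha^2}{\alpha!}=\E\big[\ip v{v'}e^{\ip v{v'}}\big]=\frac{\E\ip gv}{\delta}\le m .$$
By the Cauchy--Schwarz inequality, $\E V\le\delta\sqrt{(\cE(v)+m)m}\le\delta\sqrt{m(1+3m)}$.
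\end{proof}

The main step in the next proof is \eqref{five}. It is a variant of the five gradients inequality of De Philippis, M\'esz\'aros, Santambrogio and Velichkov \cite{DMSV}; see \cite{Ca,DMR} for general costs. Our cost depends on the random label $z$, so we give a full proof. It compares the potential with its translates, as in \cite{JKT}, and uses the submodularity of the dual problem, as in \cite{LS}.

\begin{proof}[Proof of Lemma \ref{lem:ot}]
Let $\phi(b)=\sqrt{1+\|b\|^2}$ and
$$c_z(x)=\min_{0\le h\le z}\big\{D\phi(h-x)-L(h)\big\},\qquad Q_zf(w)=\inf_y\big\{c_z(y-w)+f(y)\big\}.$$
By strict convexity, the minimizer $h_z(x)$ is unique and continuous in $x$. Hence $c_z$ is differentiable with $\nabla c_z(x)=-D\nabla\phi(h_z(x)-x)$. It is bounded below and $D$-Lipschitz.

Minimize $\E c_z(Z-W)$ over all couplings of $(z,W)$ with $Z$, where $W$ is independent of $z$. The cost is continuous, bounded below, and bounded above by a constant plus $D\|W\|+D\|Z\|$. By Kantorovich duality with attainment \cite[Theorem 5.10]{Vi}, there are an optimal coupling and a pair of conjugate potentials $\psi$, $Q_z\psi$ such that
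\begin{equation}\label{contact}
Q_z\psi(W)=c_z(Z-W)+\psi(Z)\qquad\text{almost surely}.
\end{equation}
As conjugates for a $D$-Lipschitz cost, $\psi$ and all $Q_z\psi$ are finite and $D$-Lipschitz. Put
$$h=h_z(Z-W),\qquad b=W+h-Z,\qquad U=D\,b/\phi(b),\qquad G=L-\psi .$$
Since $Q_z\psi(w)\le c_z(z)+\psi(w+z)\le D-L(z)+\psi(w+z)$, we have
$$\E\Delta_G(z)\le D-\E Q_z\psi(W)+\E\psi(Z)=D+\E L(h)-D\,\E\phi(b).$$
This implies the stated inequality. It remains to prove that $0\le\nabla\psi\le a$ almost everywhere.

The non-negative function $(w,y)\mapsto c_z(y-w)+\psi(y)-Q_z\psi(w)$ vanishes at $(W,Z)$. By Rademacher's theorem it is almost surely differentiable there. Hence
\begin{equation}\label{grad}
\nabla\psi(Z)=U=\nabla Q_z\psi(W)\qquad\text{almost surely}.
\end{equation}
We claim that, for every unit vector $\eta$ and every $\kappa\in\R$,
\begin{equation}\label{five}
\E\big[(\ip\eta U-\kappa)_+\ip\eta{Z-W}\big]\ge0 .
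\end{equation}
Let $\gamma_t=\mathcal N(-t\eta,I)$, and let $\E_z$ denote the average over $z$. For Lipschitz $f$ with all $Q_zf$ finite, put
$$J_t(f)=\int(f-\E_zQ_zf)\,d\gamma_t .$$
By \eqref{contact}, $\psi$ minimizes $J_0$. The operators $Q_z$ commute with translations and with the addition of constants. So $\psi_t=\psi(\cdot+t\eta)-t\kappa$ minimizes $J_t$. Moreover,
$$Q_z\min(\psi,\psi_t)=\min(Q_z\psi,Q_z\psi_t),\qquad Q_z\max(\psi,\psi_t)\ge\max(Q_z\psi,Q_z\psi_t).$$
Put $H_t=(\psi_t-\psi)_+-\E_z(Q_z\psi_t-Q_z\psi)_+$. Then
$$0\le J_0(\max(\psi,\psi_t))-J_0(\psi)\le\int H_t\,d\gamma_0,\qquad0\le J_t(\min(\psi,\psi_t))-J_t(\psi_t)=-\int H_t\,d\gamma_t .$$
Adding these and dividing by $t^2$, we get
$$\int\frac{H_t(y)}t\cdot\frac{1-e^{-t\ip\eta y-t^2/2}}t\,\gamma_0(dy)\ge0 .$$
Let $t\downarrow0$. The first factor is bounded and tends almost everywhere to
$$(\ip\eta{\nabla\psi(y)}-\kappa)_+-\E_z(\ip\eta{\nabla Q_z\psi(y)}-\kappa)_+ .$$
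The second tends to $\ip\eta y$ and is dominated by $(1+\|y\|)e^{1+\|y\|}$. In view of \eqref{grad}, this proves \eqref{five}.

Take for $\eta$ the $j$th basis vector, and let $\kappa=a_j$. The derivative of $D\phi(h-x)-L(h)$ in $h_j$ is $U_j-a_j$. So on $\{U_j>a_j\}$ we have $h_j=0$ and $b_j>0$, whence $Z_j-W_j=h_j-b_j<0$. By \eqref{five}, this event has probability zero.

Next take for $\eta$ the opposite vector, and let $\kappa=0$. On $\{U_j<0\}$ we have $b_j<0$, whence $Z_j-W_j>0$. By \eqref{five}, this event also has probability zero. Thus $0\le\nabla\psi(Z)\le a$ almost surely, and $G\in\cG(D)$.
\end{proof}

\section*{Acknowledgement}
The use of reverse Gaussian inequalities in detection, for signals independent of the noise, appears in \cite{ZW} and in A.~Nagda and A.~Wein, \emph{From weak to strong testing in Gaussian models}, arXiv:2609.36050. The expansion of the energy in moments is also used in \cite{ZW}. Measures of minimal energy, and inequality \eqref{frost}, come from classical potential theory.

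\end{document}
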